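# A Stein Effect for Adaptivity to Smoothness in $\mathcal X$-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuum-armed bandit problem, no strategy has optimal cumulative regret over two smoothness classes at once. We show that this obstruction disappears when many such problems are played together, even if they are unrelated and only their average reward is observed. For additive reward functions on $[0,1]^d$, one strategy is minimax optimal up to logarithms, for all smoothness and margin parameters, whenever the horizon satisfies $2d^2\le n\le d^4$. The exponent 4 cannot be improved. More generally, we determine the achievable rates when each coordinate has its own unknown smoothness. The upper bound follows from a model selection theorem that holds for arbitrary arm spaces and base strategies.

**Keywords:** continuum-armed bandits, additive models, adaptivity, model selection, compound decisions

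## 1. Introduction

A learner facing infinitely many arms must decide how much reward to give up in looking for a narrow peak that may not exist. The right amount depends on the smoothness of the reward function, which is rarely known. We ask whether this decision becomes easier when it has to be made many times at once, for instance by a company that prices $d$ different products and cares about its total revenue.

**Adaptivity in continuum-armed bandits.** Minimax rates for known smoothness are classical (Kleinberg, 2004; Auer et al., 2007; Bubeck et al., 2011). Locatelli and Carpentier (2018) proved that they cannot be attained adaptively: small regret on a smooth class forces polynomially suboptimal regret on a rougher one. Hadiji (2019) found all admissible trade-offs in the absence of a margin condition; see also Krishnamurthy et al. (2019). Similar obstructions hold for kernel regularity (Liu and Singh, 2023), the number of optimal arms (Zhu and Nowak, 2020; Ji et al., 2026) and the dimension of a linear model (Zhu and Nowak, 2022). They limit every general method for combining bandit strategies, such as that of Agarwal et al. (2017).

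**Conditions that restore adaptivity.** Locatelli and Carpentier asked for natural conditions under which adaptivity is possible. They showed that it suffices to be told the maximal reward or the optimal rate. Another route is self-similarity, which removes the hard instances from the class (Gur et al., 2022; Ma and Cai, 2025). The work closest to ours is that of Cai and Pu (2022) on additive rewards. They obtain minimax rates, show that adaptivity is impossible in general, and recover it under self-similarity. We find that the impossibility depends on the number of components, and ends at a sharp threshold. We need no extra-information, and every component ranges over its whole smoothness class.

**Compound decisions in statistics.** Robbins (1951) and Stein (1956) showed that unrelated statistical problems are better solved jointly than separately. We prove an effect of this kind for bandits, where it changes the exponent of the regret. Meta-learning for bandits (Kveton et al., 2021; Khodak et al., 2023) gains from a common prior or from similarity between tasks. Our gain is in the worst case. It arises because detecting a loss is cheaper than repairing it, a principle that Foster et al. (2019) used for linear contextual bandits with diverse contexts.

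### 1.1. Contributions and Outline

Let $N$ be the effective number of samples per component.

- For $d\ge\sqrt N$, a single strategy adapts to smoothness and margin at a logarithmic cost (Corollary 1). We find the exact threshold on $d$ for every range of smoothness (Corollary 2).
- For every $d$, we characterize the achievable regret as a function of the list of $d$ smoothness exponents (Theorems 1 and 2). The $k$-th roughest component behaves as if it had $k$ times its share of the exploration budget. Treating the components separately can be polynomially worse (Corollary 3).
- For arbitrary classes, the price of selecting a model is at most that of giving up one of the $d$ problems, up to logarithms and the number of models (Theorem 3 and Corollary 4).

Section 2 gives the setting and Section 3 the results on smoothness. Section 4 presents the strategy and its general guarantee. Proofs are in the appendices.

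## 2. Preliminaries

### 2.1. Objective

There are $d$ unknown components $f_1,\dots,f_d:[0,1]\to[0,1]$. For a function $g$, write $M(g)=\sup g$ and $\Delta_g=M(g)-g$, and let $\Delta_j=\Delta_{f_j}$. In each round $t\le n$ the learner chooses $X_t\in[0,1]^d$. We consider two kinds of feedback. Sub-Gaussianity is always conditional on the past and on the current choice.

**Additive game.** The learner observes one number,
$$Y_t=f(X_t)+\epsilon_t,\qquad f(x)=\frac1d\sum_{j=1}^d f_j(x^{(j)}),$$
where $\epsilon_t$ is $\sigma$-sub-Gaussian and $\sigma$ is known. We set $N=n/(\sigma^2d^2)$. For $\sigma=1$, this is the protocol of Locatelli and Carpentier (2018) with an additive reward function.

**Parallel game.** The learner observes $f_j(X_t^{(j)})+\epsilon_{t,j}$ for each $j$, where each $\epsilon_{t,j}$ is 1-sub-Gaussian. We set $N=n$.

In both games we measure performance by
$$\mathcal R=\frac Nn\sum_{t=1}^n\sum_{j=1}^d\Delta_j(X_t^{(j)}).$$
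In the parallel game this is the total pseudo-regret. In the additive game the usual pseudo-regret $R_n=\sum_t\Delta_f(X_t)$ equals $n\mathcal R/(dN)$.

Let $s=\min\{1,\sigma\sqrt d\}$ in the additive game and $s=1$ in the parallel game. The main case is $s=1$. We put $S=s^2N$, assume $S\ge2$, and write $L=8+\lceil8\ln(dN)\rceil$.

### 2.2. Assumptions

We use the classes of Locatelli and Carpentier (2018). Fix a constant $\kappa\ge1$.

**Definition 1.** *Let $\alpha>0$ and $\beta\ge0$ with $\alpha\beta\le1$. A measurable $g:[0,1]\to[0,1]$ belongs to $\mathcal P(\alpha,\beta)$ if, for all $x,y$ and all $\varepsilon>0$,*
$$g(x)-g(y)\le\max\{\Delta_g(x),|x-y|^\alpha\},\qquad \mathrm{Leb}\{\Delta_g\le\varepsilon\}\le\kappa\varepsilon^\beta .$$

The first condition holds for every $\alpha$-Hölder function with constant 1. The second is void for $\beta=0$. The classes shrink as $\alpha$ increases. To $(\alpha,\beta)$ we attach
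$$D=\frac1\alpha-\beta,\qquad a=\frac1{D+1}\in(0,1],\qquad \theta=\frac1{1+a}=\frac{\alpha+1-\alpha\beta}{2\alpha+1-\alpha\beta}.$$
For a single component, the minimax regret is of order $N^\theta$. A strategy with regret $B$ on a smoother class has regret at least of order $NB^{-a}$ on this one.

Each component has its own parameters: $f_j\in\mathcal P(\alpha_j,\beta_j)$, with exponents $a_j$ and $\theta_j$. We sort $a_{(1)}\le\dots\le a_{(d)}$, so the hardest component comes first. No relation between the components is assumed.

### 2.3. Comparisons and base strategies

Our strategy is written for an auxiliary **comparison game** of at most $S$ steps. In each step the learner picks a pair $(y_j,x_j)$ for every $j$. It observes $f_j(y_j)-f_j(x_j)+\eta_j$ for every $j$, where each $\eta_j$ is $s$-sub-Gaussian. It pays the cost $\frac12\sum_j(\Delta_j(y_j)+\Delta_j(x_j))$. The noise may be dependent across $j$.

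**Lemma 1.** *A strategy for the comparison game can be run in either game of Section 2.1, with $\mathcal R$ at most $10s^{-2}$ times its total cost.*

Let $A_1,\dots,A_m$ be *base strategies*, that is, ordinary bandit strategies for one component.

**Definition 2.** *Consider the environments that answer an arm $y$ with $g(y)-c$ plus $s$-sub-Gaussian noise, where $c\in[0,1]$ is an unknown constant. Let $r_g(T)$ be the minimum over $i$ of the worst expected pseudo-regret of $A_i$ in its first $T$ steps in these environments. Set*
$$\delta_g(B)=\min\Big(\{1\}\cup\big\{r_g(T)/T:\ T\in\mathbb N^*,\ T\le S,\ r_g(T)\le B\big\}\Big).$$

Thus $\delta_g(B)$ is the accuracy that the best base strategy reaches on a regret budget $B$. It is nonincreasing in $B$.

**Proposition 1.** *There are $m=L^2$ base strategies such that every $g\in\mathcal P(\alpha,\beta)$ satisfies*
$$\delta_g(s^2B)\le8\Lambda^2\big(B^{-a}+N^{\theta-1}\big).\tag{1}$$
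*Here $\Lambda=CL$, and $C\ge1$ depends only on $\kappa$ and an upper bound on $\beta$. If $s=1$, this holds for all $B\ge1$. If $s<1$, it holds when*
$$s^{-\max\{2,D+1\}}\le\min\{B/(2\Lambda),N^\theta\}.\tag{2}$$

## 3. Adaptivity to unknown smoothness with many components

The achievable rates are described by two quantities:
$$\Psi=\min_{B\ge1}\sum_{j=1}^d\big(B+NB^{-a_j}\big),\qquad \Gamma(B_0)=\max_{1\le k\le d}\ kN\,(kB_0)^{-a_{(k)}}.$$
The first is the regret obtained by giving every component the best common exploration budget. Since $B+NB^{-a}\ge N^\theta$, we have
$$\Psi\ge\sum_jN^{\theta_j}\ge d\sqrt N.\tag{3}$$
If all components have the same parameters, then $\Psi\le2dN^\theta$ and $\Gamma(B_0)=dN(dB_0)^{-a}$.

### 3.1. Adaptivity for cumulative regret

**Theorem 1.** *Let $s=1$ and $B_0\ge\sqrt N$. In either game, there is a strategy that knows none of the $\alpha_j,\beta_j$ and satisfies*
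$$\mathbb E[\mathcal R]\le CL^{12}\big(\Psi+dB_0+\Gamma(B_0)\big),$$
*where $C$ depends only on $\kappa$ and $\max_j\beta_j$. The same holds for $s<1$ if every component satisfies (2) with $B=B_0$.*

For many components, the last two terms are no larger than the first.

**Corollary 1.** *Let $s=1$ and $d\ge\sqrt N$. With $B_0=\sqrt N$, the strategy has $\mathbb E[\mathcal R]\le3CL^{12}\Psi$ for all parameters. In particular, consider the additive game with $\sigma=1$ and $2d^2\le n\le d^4$. Simultaneously for all $(\alpha,\beta)$ and all $f_1,\dots,f_d\in\mathcal P(\alpha,\beta)$,*
$$\mathbb E[R_n]\le6CL^{12}\,n\Big(\frac{d^2}n\Big)^{\alpha/(2\alpha+1-\alpha\beta)}.$$

### 3.2. Impossibility result

Fix $\gamma>0$ and $\beta\ge0$ with $\gamma\beta\le1$. For $\boldsymbol\alpha\in(0,\gamma]^d$, let $\mathcal F(\boldsymbol\alpha)$ be the set of $(f_1,\dots,f_d)$ that lie in $\prod_j\mathcal P(\alpha_j,\beta)$ after some reordering. From here to the end of Section 3, the noise variables are independent and Gaussian, with variance $\sigma^2$ or 1 according to the game. We also take $\kappa$ larger than a constant $\kappa_0(\gamma,\beta)$ given in Appendix B.2.

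**Theorem 2.** *There is $c>0$, depending only on $\gamma$, with the following property. For every strategy in either game there exists $B_0\ge\sqrt N$ such that, for all $\boldsymbol\alpha\in(0,\gamma]^d$,*
$$\sup_{\mathcal F(\boldsymbol\alpha)}\mathbb E[\mathcal R]\ge c\Big(\frac{\Psi}{2+\ln d}+dB_0+\Gamma(B_0)\Big).$$

So for $s=1$, every strategy is matched on all these classes at once, up to logarithms, by a member of the one-parameter family in Theorem 1. Moreover $\Psi$ is the minimax rate of $\mathcal F(\boldsymbol\alpha)$. Indeed, if $B_0$ is the larger of $\sqrt N$ and the minimizer defining $\Psi$, then $dB_0\le\Psi$ and $\Gamma(B_0)\le\Psi$. For $d=1$ we recover the trade-off $B_0+NB_0^{-a}$ of Locatelli and Carpentier (2018) and Hadiji (2019).

Call a sequence of strategies *adaptive* over a family of classes if its regret is at most $N^{o(1)}\Psi$, uniformly over the family.

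**Corollary 2 (Thresholds).** *Let $s=1$, $d=\lceil N^\nu\rceil$ and $N\to\infty$. Fix $\alpha<\gamma$, with regret exponents $\theta_\alpha>\theta_\gamma$.*

1. *Adaptivity over the classes $\mathcal P(\alpha',\beta)^d$, $\alpha'\in[\alpha,\gamma]$, is possible if and only if $\nu\ge\theta_\alpha-\theta_\gamma$.*
2. *Adaptivity over the classes $\mathcal F(\boldsymbol\alpha)$, $\boldsymbol\alpha\in[\alpha,\gamma]^d$, is possible if and only if $\nu\ge1-\theta_\gamma/\theta_\alpha$.*

*Both statements also hold for $\sigma=1/d$, provided that $\nu\max\{2,1+1/\alpha-\beta\}<2\theta_\gamma$.*

For $\beta=\gamma=1$ and $\alpha\to0$, both thresholds tend to $1/2$. The exponents in the conditions $d\ge\sqrt N$ and $n\le d^4$ are therefore optimal.

**Example.** Locatelli and Carpentier illustrate their theorem with $\mathcal P(1,1)$ and $\mathcal P(1/2,1)$, whose rates are $N^{1/2}$ and $N^{2/3}$. For one component, attaining the first rate forces regret $N^{3/4}$ on the second class. With $d$ components, the regret per component becomes $\max\{N^{2/3},N^{3/4}/\sqrt d\}$, which is optimal once $d\ge N^{1/6}$.

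The case $\sigma=1/d$ amounts to observing $\sum_jf_j$ in unit noise, the scaling of Cai and Pu (2022). In that scaling, with $\beta=0$, adaptivity over Hölder exponents in $[1/2,1]$ is possible for $d=\lceil n^\nu\rceil$ with $1/12\le\nu<4/9$. It is impossible for $\nu<1/12$.

Call a strategy in the parallel game *separate* if it handles each component using only that component's observations.

**Corollary 3 (Stein effect).** *For every separate strategy there is $B_0\ge\sqrt N$ such that, for all $\boldsymbol\alpha\in(0,\gamma]^d$,*
$$\sup_{\mathcal F(\boldsymbol\alpha)}\mathbb E[\mathcal R]\ge c\sum_j\big(B_0+NB_0^{-a_j}\big)\ge\frac c2\big(\Psi+dB_0+\Gamma(B_0)\big).$$

Up to logarithms, the joint strategy is thus never worse than a separate one. On $\mathcal P(\alpha,\beta)^d$, it replaces the term $NB_0^{-a}$ per component by $N^\theta+N(dB_0)^{-a}$.

### 3.3. Discussion

The failure of adaptivity is often compared with the non-existence of adaptive honest confidence sets. In the additive game the two questions have different answers, even for the single number $M(f)$. (For the regret cost of inference in a known class, see Ma et al., 2026.)

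**Proposition 2.** *Consider the additive game with $\beta=0$, $\alpha\le\gamma$ and any sampling strategy. Suppose that an interval contains $M(f)$ with probability at least $0.9$ throughout $\mathcal P(\alpha,0)^d$. Then on some instance in $\mathcal P(\gamma,0)^d$, with probability at least $1/2$, its length is at least $c'(dN)^{-\alpha/(2\alpha+1)}$, where $c'>0$ depends only on $\gamma$.*

For $d=\sqrt N$, $\alpha=1/4$ and $\gamma=1$, this length is of order $N^{-1/4}$. On the same instance our strategy has average regret $\tilde O(N^{-1/3})$. It does not need to certify this performance. It only needs to notice a loss that would be too large even for the rough class.

The results have three limits. We have not optimized the logarithms. The lower bound uses a common $\beta$, although the upper bound does not. For $\sigma<d^{-1/2}$, the upper bound is proved only under (2).

## 4. Learning without extra-information

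In this section the arm space of the components and the base strategies are arbitrary. We write $\delta_j=\delta_{f_j}$, and $\delta_{(k)}(B)$ for the $k$-th largest of $\delta_1(B),\dots,\delta_d(B)$.

### 4.1. Description of the Meta-Strategy

The Meta-Strategy keeps a current arm for each component. In each epoch it first *audits* these arms to estimate how much they lose in total. It then spends that amount on exploration, shared equally between the components.

The loss may be spread over all components or concentrated on a few. The audit therefore gives the components heavy-tailed random budgets. Among any $k$ components, one is likely to receive $k$ times the basic budget, yet the mean budget exceeds the basic one only by logarithms. This device is borrowed from priority and precision sampling (Duffield et al., 2007; Andoni et al., 2011).

Both stages call a Subroutine on each component. A *trial* is a block of $T$ steps in which arms $y$ are compared with the current arm $x$. It is *aborted* as soon as the sum of its observations falls below $-LB$. Unused steps of the block are filled with the pair $(x,x)$, so all components stay synchronized. The abort rule is in the spirit of conservative bandits (Wu et al., 2016). Comparison with a reference over doubling epochs appears in Ailon et al. (2014).

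**Subroutine `Search`$(x,B,T)$**, for $T$ a power of two.

1. For each $i\le m$ and each $t\in\{1,2,4,\dots,T\}$, repeat $L$ times:
   - *First trial.* Run a fresh copy of $A_i$ for $t$ steps, feeding it the comparisons of its arms with $x$. If the trial is not aborted, draw $y$ uniformly among these $t$ arms. Otherwise set $y=x$.
   - *Second trial.* Compare $y$ with $x$ for $T$ steps. If the trial is not aborted, score $y$ by the mean observation minus $s\sqrt{2L/T}$.
2. If some score is positive, return an arm $x^+$ of highest score, together with its score $\widehat\Delta$. Otherwise return $x^+=x$ and $\widehat\Delta=0$.

**Meta-Strategy with parameter $B_0$.** Start from arbitrary arms $x_1,\dots,x_d$. For $T=1,2,4,\dots$:

1. *Audit.* Draw independent $U_j$, uniform on $(0,1)$, and set $w_j=\min\{d,L/U_j\}$. Run `Search`$(x_j,w_jB_0,T)$ on all components, keeping only the scores $\widehat\Delta_j$. Set $G=\max_jw_j\widehat\Delta_j$.
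2. *Update.* Set $B=B_0+TG/d$. Run `Search`$(x_j,B,T)$ on all components, and replace each $x_j$ by the arm returned.

### 4.2. Main Results for the Meta-Strategy

**Theorem 3.** *Let $B_0\ge\max\{1,s\sqrt S\}$. For arbitrary components with values in $[0,1]$, the expected cost of the Meta-Strategy in the comparison game is at most*
$$53\,mL^8\left(\inf_{B\ge B_0}\Big\{dB+S\sum_{j=1}^d\delta_j(B)\Big\}+S\max_{k\le d}k\,\delta_{(k)}(kB_0)\right).$$
*If $dB_0\ge S$, the second term in the parentheses is at most the first.*

**Corollary 4.** *Let $s=1$ and let $\mathcal G_1,\dots,\mathcal G_m$ be any classes of functions. Suppose that $A_i$ has expected regret at most $R_i$ over $\lfloor N\rfloor$ steps on $\mathcal G_i$, in the environments of Definition 2. Take $B_0=\max\{\sqrt N,N/d\}$. Then in either game, for every $i$,*
$$\sup_{\mathcal G_i^d}\mathbb E[\mathcal R]\le CmL^8\big(dR_i+d\sqrt N+N\big),$$
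*where $C$ is a universal constant.*

Once $d\ge\sqrt N$, any list of rates $R_i\ge\sqrt N$ that can be achieved one at a time can therefore be achieved simultaneously, up to the factor $CmL^8$.

## Appendix A. Proofs of Section 2

We use one concentration fact. Let $(\eta_t)_{t\le S}$ be conditionally $s$-sub-Gaussian. By the Chernoff bound and a union bound, with probability at least $1-2S^2e^{-L}$,
$$\Big|\sum_{t\in I}\eta_t\Big|\le s\sqrt{2L|I|}\quad\text{for every interval }I\text{ of steps}.\tag{4}$$

### A.1. Proof of Lemma 1

In the parallel game, a step takes four rounds. Play each arm of the pair twice and subtract the two averages.

In the additive game we use a weighing design (Hotelling, 1944). Let $q$ be the power of two in $(d,2d]$. A Sylvester–Hadamard matrix of order $q$ has $d$ columns that are orthogonal to each other and to the all-ones vector. Repeat its rows $\lceil4\sigma^2d/s^2\rceil$ times. This gives signs $(e_{tj})_{t\le\tau,\,j\le d}$, where
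$$4\sigma^2d^2/s^2\le\tau\le10\sigma^2d^2/s^2 .$$
A step takes $\tau$ rounds. In round $t$, coordinate $j$ plays $y_j$ if $e_{tj}=1$ and $x_j$ otherwise. By orthogonality,
$$\frac{2d}\tau\sum_te_{tj}Y_t=f_j(y_j)-f_j(x_j)+\frac{2d}\tau\sum_te_{tj}\epsilon_t .$$
The last term has variance proxy $4d^2\sigma^2/\tau\le s^2$. Each arm of a pair is played half of the time. So the step adds to $\mathcal R$ its cost multiplied by $N\tau/n\le10/s^2$.

In both games, at most $\lceil S/4\rceil\le S$ steps cover the horizon. Cutting the last step short only reduces $\mathcal R$, and its observations are never used. ∎

### A.2. Proof of Proposition 1

We use a variant of the elimination Subroutine of Locatelli and Carpentier (2018), with a parameter $u\in\{i/L:1\le i\le L^2\}$. In phase $l\ge0$ the cells are dyadic intervals of length $2^{-\lceil lu\rceil}$, starting from the single active cell $[0,1]$. The center of each active cell is played $\lceil2Ls^24^l\rceil$ times in a row. A cell survives if its mean observation is within $3\cdot2^{-l}$ of the best one. The active cells of the next phase are those contained in a survivor.

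Put $Q=s^{-2}$ and $Q_*=Q^{\max\{1,(D+1)/2\}}$. We first show that, for $T\le S$,
$$r_g(T)\le\Lambda s^2\big((QT)^\theta+Q_*\big).\tag{5}$$
Note that $QT\le N\le2^L$. If $1/\alpha>L$, then $(QT)^{1-\theta}\le2^{(D+\beta)/(D+2)}\le2^{1+\beta}$, so (5) follows from $r_g(T)\le T$. Otherwise, choose $u\in[1/\alpha,1/\alpha+1/L]$ and work on the event (4). Its complement adds at most 1 to the expected regret.

**Step 1: Active cells are nearly optimal.** Definition 1 says that $\Delta_g(y)\le\Delta_g(x)+\max\{\Delta_g(x),|x-y|^\alpha\}$. Applying this along a convergent maximizing sequence shows that a maximizer $x^*$ exists.

In phase $l$, the estimates of $g-c$ are accurate to $2^{-l}$. The center of a cell containing $x^*$ has gap at most $2^{-l}$, so such a cell always survives. Hence the center of any survivor has gap at most $6\cdot2^{-l}$, and all its points have gap at most $12\cdot2^{-l}$. The active cells of phase $l$ therefore lie in $\{\Delta_g\le24\cdot2^{-l}\}$. By the margin condition, for $l\le L$ there are at most $4\kappa\,24^\beta2^{lD}$ of them.

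**Step 2: Regret.** Phase $l\le L$ has regret at most $C'2^{lD}(Ls^22^l+2^{-l})$. Let $z=\max\{QT,Q^{(D+2)/2}\}$ and $\varepsilon=z^{-1/(D+2)}$, so that $N^{-1/2}\le\varepsilon\le s$. The phases with $2^{-l}\ge\varepsilon$ contribute at most
$$C''L\big(s^2\varepsilon^{-D-1}+\varepsilon^{1-D}+1\big)\le C''L(2s^2z^\theta+1).$$
The remaining phases contribute at most $24T\varepsilon\le24s^2z^\theta$. Since $z^\theta\le(QT)^\theta+Q_*$ and $1\le s^2Q_*$, this proves (5).

**Step 3: Conclusion.** Suppose that (2) holds, that is, $Q_*\le\min\{B/(2\Lambda),N^\theta\}$. Let $t=\min\{N,(B/2\Lambda)^{1/\theta}\}$. Then $t\ge t^\theta\ge Q_*\ge Q$, so $T=\lfloor t/Q\rfloor$ lies in $[t/(2Q),S]$. By (5), $r_g(T)\le2\Lambda s^2t^\theta\le s^2B$. Therefore $\delta_g(s^2B)\le4\Lambda t^{\theta-1}$, which implies (1).

If $s=1$, condition (2) can fail only when $B<2\Lambda$. In that case the right side of (1) exceeds 1. ∎

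## Appendix B. Proofs of Section 3

### B.1. Proofs of Theorem 1 and Corollary 1

Run the Meta-Strategy with parameter $s^2B_0$ and the base strategies of Proposition 1. The hypotheses give $s^2B_0\ge\max\{1,s\sqrt S\}$, and (1) holds for all $B\ge B_0$. We apply Theorem 3, which is proved in Appendix C.

In its first term, take the budget $s^2B$, where $B$ is the larger of $B_0$ and the minimizer defining $\Psi$. By (1) and (3), this term is at most $s^2(dB_0+16\Lambda^2\Psi)$.

For the second term, let $k'=\lceil k/2\rceil$. The $k$-th largest entry of a sum of two vectors is at most the sum of their $k'$-th largest entries. So (1) gives
$$Nk\,\delta_{(k)}(ks^2B_0)\le8\Lambda^2\Big(2k'N(k'B_0)^{-a_{(k')}}+2\sum_jN^{\theta_j}\Big)\le16\Lambda^2\big(\Gamma(B_0)+\Psi\big).$$
Theorem 1 now follows from Lemma 1, since $m=L^2$ and $\Lambda=CL$.

Next we claim that
$$dB_0\ge NB_0^{-a_{(1)}}\quad\Longrightarrow\quad\Gamma(B_0)\le\Psi.\tag{6}$$
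Fix $k$ and $B\ge1$. If $B\ge kB_0$, then $dB\ge kNB_0^{-a_{(1)}}\ge kN(kB_0)^{-a_{(k)}}$. If $B<kB_0$, then $N\sum_jB^{-a_j}\ge kN(kB_0)^{-a_{(k)}}$. This proves (6). Corollary 1 follows from (3) and (6), because there $dB_0\ge N$. ∎

### B.2. Proof of Theorem 2

**Step 1: The hypotheses.** As in Locatelli and Carpentier (2018), we hide bumps in a slightly suboptimal plateau. We need bumps of both signs. Let $\zeta=(1-2^{-1/\gamma})^\gamma/4\le1/4$ and $\kappa_0=7(2/\zeta)^\beta$. For $\alpha\le\gamma$ and $0<h\le8^{-\gamma}$, set
$$H=\zeta h/2,\qquad p=(h/2)^{1/\gamma},\qquad \ell=\min\{1/2,4h^\beta\},\qquad \rho=h^{1/\alpha}.$$
The plateau is $P=[p,p+\ell]\subset[0,1]$. Define
$$\Delta_0(x)=\zeta\,\mathrm{Leb}([0,x]\setminus P)^\gamma,\qquad \phi=3/4-\Delta_0 .$$
Then $\phi$ has gap function $\Delta_0$, which equals $H$ on $P$.

Since $4\rho\le\ell$, the plateau contains $K=\lfloor\ell/(4\rho)\rfloor\ge1$ disjoint open intervals $I_i$ of length $4\rho$, and
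$$K\ge h^{-D}/16,\qquad K/H\ge h^{-1/a}/2.\tag{7}$$
Let $z_i$ be the center of $I_i$. Put $v_i(x)=\min\{|x-z_i|,\rho\}$ and $b_i=2H-\zeta v_i^\alpha$. The bump $b_i$ has height $2H$ and support $[z_i-\rho,z_i+\rho]$. The functions $\phi\pm b_i$ take values in $[0,1]$ and have the following gaps:

| | on $I_i$ | off the support of $b_i$ |
|---|---|---|
| $\phi+b_i$ | $\zeta v_i^\alpha$ | $H+\Delta_0$ |
| $\phi-b_i$ | $3H-\zeta v_i^\alpha$ | $\Delta_0$ |

We check that $\phi\in\mathcal P(\gamma,\beta)$ and $\phi\pm b_i\in\mathcal P(\alpha,\beta)$. For smoothness, we must show that $\Delta(y)>2\Delta(x)$ implies $\Delta(y)-\Delta(x)\le|x-y|^\alpha$, with exponent $\gamma$ in the case of $\phi$. For any 1-Lipschitz $v\ge0$ and any $\alpha\le\gamma$,
$$v(y)^\alpha>2v(x)^\alpha\ \Longrightarrow\ |x-y|^\alpha\ge(1-2^{-1/\alpha})^\alpha v(y)^\alpha\ge4\zeta v(y)^\alpha.\tag{8}$$
Taking the exponent $\gamma$ settles $\phi$. For $\phi\pm b_i$, suppose that $\Delta(y)>2\Delta(x)$. There are three cases.

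- *Both points are off the support.* Then $\Delta_0(y)>2\Delta_0(x)$, and the result for $\phi$ applies.
- *Both are in $I_i$.* For $\phi+b_i$, apply (8) to $v_i$. For $\phi-b_i$, we have $\zeta v_i(x)^\alpha-\zeta v_i(y)^\alpha>H$. As $\zeta v_i^\alpha\le2H$, this gives $v_i(x)^\alpha>2v_i(y)^\alpha$. Apply (8) with $x$ and $y$ exchanged.
- *One is in the support and the other is outside $I_i$.* Then $|x-y|^\alpha\ge h\ge8H$, so we may assume $\Delta(y)>8H$. Now $y$ is the outside point, and $\Delta_0(y)>7H=7\Delta_0(x)$. By (8), $|x-y|^\alpha\ge|x-y|^\gamma\ge4\Delta_0(y)\ge\Delta(y)$.

For the margin, $\{\Delta_0\le\varepsilon\}$ has measure at most $(\varepsilon/\zeta)^\beta$ outside $P$. It meets $P$ only if $\varepsilon\ge H$, and then $\ell\le4(2\varepsilon/\zeta)^\beta$. A negative bump only increases gaps. A positive bump adds measure at most $2(\varepsilon/\zeta)^\beta$. The total is at most $\kappa_0\varepsilon^\beta$.

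Given $k$, let $\alpha$ be the $k$-th smallest entry of $\boldsymbol\alpha$, so that $a=a_{(k)}$. Any instance with at most $k$ components of the form $\phi\pm b_i$, and all others equal to $\phi$, belongs to $\mathcal F(\boldsymbol\alpha)$. We form $k$ disjoint blocks of $q=\lfloor d/k\rfloor\ge d/(2k)$ coordinates. Components outside the blocks always equal $\phi$.

We count each round as $N/n$ units of time. If each $f_j$ is changed by a function $\psi_j$, the chain rule gives, in the additive game,
$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f+\psi})=\frac N{2n}\,\mathbb E_f\sum_t\Big(\sum_j\psi_j(X_t^{(j)})\Big)^2.\tag{9}$$
In the parallel game, the square of the sum is replaced by the sum of the squares.

**Step 2: The cost of locating the bumps.** Let $B_*\ge1$ be the unique solution of $dB=N\max_kkB^{-a_{(k)}}$. Then $NB_*^{-a_{(k)}}\le dB_*/k$ for all $k$, so $\Psi\le(2+\ln d)dB_*$. Take $k$ attaining the maximum, and $h=8^{-\gamma}B_*^{-a}$. By (7), $K/H\ge B_*/2$.

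Draw the blocks independently. With probability $1/2$, all components of a block equal $\phi$. Otherwise, a uniformly chosen coordinate $j$ of the block receives a uniformly chosen bump $+b_i$.

Fix one block and condition on the others. Let $r_0$ and $r_{ji}$ be its expected contributions to $\mathcal R$ without a bump and with the bump $(j,i)$. Let $T_{ji}$ be the time that coordinate $j$ spends in $I_i$. Then $H\sum_{j,i}\mathbb E_0T_{ji}\le r_0$. By (9), the divergence between the two states satisfies $\mathrm{KL}_{ji}\le2H^2\mathbb E_0T_{ji}$.

We use the inequality $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ (Tsybakov, 2009, Chapter 2). It gives
$$r_0+r_{ji}\ge\frac{NH}2\big(\mathbb P_0(T_{ji}\ge N/2)+\mathbb P_{ji}(T_{ji}<N/2)\big)\ge\frac{NH}4e^{-\mathrm{KL}_{ji}}.$$
Let $\bar r$ be the average of the $r_{ji}$. By Jensen's inequality,
$$r_0+\bar r\ge\frac{NH}4\exp\Big(-\frac{2Hr_0}{qK}\Big).$$
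So either $r_0\ge qK/(2H)\ge dB_*/(8k)$, or $r_0+\bar r\ge NH/(4e)=\zeta8^{-\gamma}dB_*/(8ek)$. Each block contributes $(r_0+\bar r)/2$ to the Bayes regret. Summing over the blocks gives
$$\sup_{\mathcal F(\boldsymbol\alpha)}\mathbb E[\mathcal R]\ge c_1dB_*\ge\frac{c_1\Psi}{2+\ln d},\qquad c_1=\frac{\zeta8^{-\gamma}}{16e}.\tag{10}$$

**Step 3: The choice of $B_0$.** Let $V$ be the worst expected regret of the strategy on $\mathcal P(\gamma,\beta)^d$, and set $B_0=\max\{V/d,\sqrt N\}$. For this class $B_*=N^{\theta_\gamma}\ge\sqrt N$, so (10) gives $V\ge c_1dB_0$. Every $\mathcal F(\boldsymbol\alpha)$ contains this class. Hence
$$\sup_{\mathcal F(\boldsymbol\alpha)}\mathbb E[\mathcal R]\ge c_1dB_0.\tag{11}$$

**Step 4: The cost of detecting the bumps.** Fix any $k\le d$ and take $h=2^{-11}8^{-\gamma}(kB_0)^{-a}$. By (7), $K/H\ge2^{10}kB_0$. Let $\mathbb P_0$ now be the law when every component equals $\phi$. Let $Z$ be the time spent in $P$, summed over all coordinates. Then $\mathbb E_0Z\le dB_0/H$.

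Draw an alternative $\omega$ by choosing, independently in each block, a uniform coordinate, a uniform bump and a uniform sign. The random signs cancel the cross terms in (9). So in both games,
$$\mathbb E_\omega\mathrm{KL}(\mathbb P_0,\mathbb P_\omega)\le\frac{2H^2\,\mathbb E_0Z}{qK}.\tag{12}$$
The right side is at most $4kB_0H/K\le2^{-8}$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_\omega$ is at most $1/16$.

If $dB_0>kNH/32$, then (11) gives regret at least $c_1kNH/32$. Otherwise Markov's inequality gives $\mathbb P_0(Z\ge kN/4)\le1/8$. The number $k_+$ of positive signs is at least $k/2$ with probability at least $1/2$. Under the joint law of $\omega$ and the data, the event $\{k_+\ge k/2,\ Z<kN/4\}$ therefore has probability at least $1/2-1/8-1/16>1/4$.

A component with a positive bump has gap at least $H$ outside $P$. So on this event $\mathcal R\ge H(k_+N-Z)\ge kNH/4$. In both cases,
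$$\sup_{\mathcal F(\boldsymbol\alpha)}\mathbb E[\mathcal R]\ge c_2\,kN(kB_0)^{-a_{(k)}},$$
with $c_2>0$ depending only on $\gamma$. Maximizing over $k$, and averaging with (10) and (11), proves the theorem. ∎

### B.3. Proof of Corollary 2

Let $a$ be the exponent attached to $\alpha$, so that $1+a=1/\theta_\alpha$.

*Sufficiency.* Take $B_0=N^{\theta_\gamma}$. By (3), $dB_0\le\Psi$ for all the classes considered. In case 1, consider a class with exponents $a',\theta'$. We have $dB_0\ge N^{\theta_\alpha}\ge N^{\theta'}$, hence $\Gamma(B_0)=dN(dB_0)^{-a'}\le dN^{\theta'}\le\Psi$. In case 2, the assumption gives $dB_0\ge NB_0^{-a}$, so (6) applies. Theorem 1 concludes. If $\sigma=1/d$, then $s^{-2}=d$, and the additional assumption gives (2) for large $N$.

*Necessity.* Adaptivity on $\mathcal P(\gamma,\beta)^d$ forces $B_0\le N^{\theta_\gamma+o(1)}$ in Theorem 2. In case 1 we also need $dN(dB_0)^{-a}\le dN^{\theta_\alpha+o(1)}$, that is, $dB_0\ge N^{\theta_\alpha-o(1)}$. Hence $\nu\ge\theta_\alpha-\theta_\gamma$.

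In case 2, suppose that $\nu+\theta_\gamma<1-a\theta_\gamma$, and take $\boldsymbol\alpha=(\alpha,\gamma,\dots,\gamma)$. The term $k=1$ gives $\Gamma(B_0)\ge N^{1-a\theta_\gamma-o(1)}$. For $B=N^{\theta_\gamma+\eta}$ with $\eta>0$, we have $\Psi\le2dB+NB^{-a}$. For small $\eta$ this is polynomially smaller than $\Gamma(B_0)$, which contradicts adaptivity. ∎

### B.4. Proof of Corollary 3

Apply Theorem 2 with $d=1$ to each component. This gives $B_i\ge\sqrt N$ such that the worst regret of component $i$ on $\mathcal P(\alpha,\beta)$ is at least $c(B_i+NB_i^{-a})$. Its regret depends only on $f_i$, so these bounds add. Average over all assignments of the $\alpha_j$ to the components, and let $B_0$ be the mean of the $B_i$. Convexity of $B\mapsto B^{-a}$ gives the first inequality. The second follows from the definition of $\Psi$ and from $\Gamma(B_0)\le N\sum_jB_0^{-a_j}$. ∎

### B.5. Proof of Proposition 2

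Use the alternatives of Step 4 with $k=d$ and $h=2^{-4}8^{-\gamma}(dN)^{-\alpha/(2\alpha+1)}$. Since $Z\le dN$, (7) and (12) bound the average divergence by $dNh^{2+1/\alpha}\le2^{-8}$. So some $\omega$ with $k_+\ge d/2$ has total variation distance at most $1/8$ from $\mathbb P_0$. Its maximal reward exceeds that under $\mathbb P_0$ by at least $H/2$. Under $\mathbb P_0$, the interval contains both values with probability at least $1-0.1-0.1-1/8>1/2$. ∎

## Appendix C. Proofs of Section 4

We complete the last epoch with fictitious noiseless steps, which can only increase the cost. Every epoch that starts has $T\le S$, so there are at most $L$ epochs. Let $\xi$ be the event that (4) holds for every component. Then $\mathbb P(\xi^c)\le2dS^2e^{-L}$.

### C.1. Analysis of the Subroutine

**Lemma 2.** *Consider a call* `Search`$(x,B,T)$ *on a component $g$. Let $b$ be determined before the call, with $\max\{1,s\sqrt S\}\le b\le B$. On $\xi$:*

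*(a) the call costs at most $2mL^2(T\Delta_g(x)+LB)$;*

*(b) $\Delta_g(x^+)\le\Delta_g(x)-\widehat\Delta$, and in particular $0\le\widehat\Delta\le\Delta_g(x)$;*

*(c) outside an event of probability at most $2^{-L}$, conditionally on the past, $\ \Delta_g(x)-\widehat\Delta\le8\delta_g(b)+2Lb/T$.*

**Proof.** On $\xi$, every partial sum of the noise within a trial is at most $s\sqrt{2LT}\le\sqrt{2L}\,b\le Lb/2$ in absolute value.

(a) Suppose that a trial uses the arms $y_1,\dots,y_u$. The sum of its first $u-1$ observations is at least $-LB$. Hence $\sum_{i\le u}(g(x)-g(y_i))\le LB+Lb/2+1\le2LB$, and its block costs at most $T\Delta_g(x)+LB$. There are $2mL(1+\log_2T)\le2mL^2$ trials.

(b) On $\xi$, the score of any arm $y$ is at most $g(y)-g(x)$.

(c) We may assume $\delta_g(b)<1$. Let $T'$ attain the minimum in Definition 2, and let $t$ be the largest power of two not exceeding $\min\{T,T'\}$. As $r_g$ is nondecreasing, $r_g(t)\le b$. Considering the cases $T'\le T$ and $T'>T$ gives
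$$r_g(t)/t\le2\delta_g(b)+b/T .$$

Consider the $L$ repetitions with this $t$ and with a base strategy attaining $r_g(t)$. Condition on the past at the start of one repetition. The pseudo-regret $W$ of the base strategy in the first trial has expectation at most $r_g(t)$. This remains true when the trial can be aborted, since an aborted run can be completed with noiseless answers. Likewise, $\Delta_g(y)\mathbf 1\{\text{not aborted}\}$ has expectation at most $r_g(t)/t$. By Markov's inequality, with conditional probability at least $1/2$, both quantities are at most four times these bounds. So this happens in some repetition, except with probability $2^{-L}$.

In that repetition, on $\xi$, the partial sums of the observations are at least $-W-Lb/2\ge-4b-Lb/2\ge-LB$. The first trial is thus not aborted, and $\Delta_g(y)\le8\delta_g(b)+4b/T$.

If $g(y)<g(x)$, then (c) follows from $\widehat\Delta\ge0$. Otherwise the second trial is not aborted either. The score of $y$ is then at least
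$$g(y)-g(x)-2s\sqrt{2L/T}\ge\Delta_g(x)-\Delta_g(y)-Lb/T,$$
which gives (c). ∎

### C.2. Proof of Theorem 3

Fix $B_*\ge B_0$ and put
$$\Phi=dB_*+S\sum_j\delta_j(B_*)+S\max_kk\,\delta_{(k)}(kB_0).$$
Write $\Delta(x)=\sum_j\Delta_j(x_j)$. Consider the epoch with parameter $T$, with arms $x$ at its start and $x^+$ at its end.

**Step 1: The audit does not miss a large loss.** Order the gaps $\Delta_j(x_j)$ decreasingly. Since $\sum_{k\le d}1/k\le L$, there is a $k$ such that the $k$-th largest gap $H$ satisfies $kH\ge\Delta(x)/L$. Let $J$ be a set of $k$ components with gap at least $H$, and let $b=\min\{kB_0,B_*\}$.

Let $J'$ consist of the $\lceil k/2\rceil$ members of $J$ with the smallest values of $\delta_j(b)$, and put $\bar\delta=\max_{j\in J'}\delta_j(b)$. At least $k'=\lfloor k/2\rfloor+1$ components have $\delta_j(b)\ge\bar\delta$. If $b=B_*$, this gives $k'\bar\delta\le\sum_j\delta_j(B_*)$. If $b=kB_0$, it gives $\bar\delta\le\delta_{(k')}(k'B_0)$, because $k'\le k$. In both cases,
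$$Sk\bar\delta\le2\Phi.\tag{13}$$

The set $J'$ and the number $b$ are determined before the weights are drawn. Also $\mathbb P(w_j\ge k)=\min\{1,L/k\}$. Except with probability $e^{-L/2}$, some $j\in J'$ therefore has $w_j\ge k$. Choose the first such $j$. Its budget is at least $b$, and $k\widehat\Delta_j\le G$. By Lemma 2(c), on $\xi$ and except with further probability $2^{-L}$,
$$H\le\widehat\Delta_j+8\bar\delta+2Lb/T .$$
Multiply by $kT$, and use (13), $T\le S$ and $kb\le dB_*\le\Phi$. We obtain
$$T\Delta(x)\le L\big(TG+16\Phi+2L\Phi\big).\tag{14}$$

**Step 2: The loss is small after the update.** Suppose first that the update budget satisfies $B<B_*$. Then $TG\le dB_*\le\Phi$. By Lemma 2(b) and (14),
$$T\Delta(x^+)\le T\Delta(x)\le L(17+2L)\Phi\le5L^2\Phi.$$

Suppose instead that $B\ge B_*$. Apply Lemma 2(b) and (c) with $b=B_*$ to every component. On $\xi$, except with probability $d2^{-L}$,
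$$T\Delta(x^+)\le8S\sum_j\delta_j(B_*)+2LdB_*\le2L\Phi.$$

By the choice of $L$, the total probability of the exceptional events, including $\xi^c$, is at most
$$2dS^2e^{-L}+e^{-L/2}+(d+1)2^{-L}\le1/(dS).$$
Since $T\Delta(x^+)\le dS$ always, we get $T\,\mathbb E\Delta(x^+)\le5L^2\Phi+1\le6L^2\Phi$. In the first epoch, $T\Delta(x)\le d\le\Phi$. So at the start of every epoch,
$$T\,\mathbb E\Delta(x)\le12L^2\Phi.\tag{15}$$

**Step 3: The cost of an epoch.** On $\xi$, Lemma 2(b) gives $G\le\sum_jw_j\Delta_j(x_j)$. By Lemma 2(a), the audit and the update together cost at most
$$2mL^2\Big(2T\Delta(x)+LB_0\sum_jw_j+LdB_0+LT\sum_jw_j\Delta_j(x_j)\Big).$$
The weights are independent of $x$, and $\mathbb Ew_j\le L(1+\ln d)\le L^2$. By (15), the expectation of this bound is at most
$$4mL^5\big(T\,\mathbb E\Delta(x)+dB_0\big)\le52\,mL^7\Phi.$$

**Step 4: Conclusion.** There are at most $L$ epochs. The true cost never exceeds $dS$, so $\xi^c$ contributes at most 1 to its expectation. The expected cost is thus at most $53\,mL^8\Phi$. Taking the infimum over $B_*$ proves the bound.

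Finally, suppose that $dB_0\ge S$, and fix $k$ and $B$. If $B\ge kB_0$, then $dB\ge kS\ge Sk\,\delta_{(k)}(kB_0)$. If $B<kB_0$, then $\sum_j\delta_j(B)\ge k\,\delta_{(k)}(kB_0)$. This proves the last assertion. ∎

### C.3. Proof of Corollary 4

On $\mathcal G_i^d$, take $B=\max\{B_0,R_i\}$. Then $\delta_j(B)\le R_i/\lfloor N\rfloor\le2R_i/N$ for every $j$. The first term in Theorem 3 is therefore at most $dB_0+3dR_i$. Since $dB_0\ge N=S$, the second term is no larger. Lemma 1 completes the proof. ∎
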